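# A short proof of selection consistency for sequential feature selection in the high-dimensional Cox model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yu and Luo (2022) showed that forward selection by the partial profile score, stopped by the extended Bayesian information criterion (EBIC), recovers the relevant features of a high-dimensional Cox model. We give a short, self-contained proof. Its probabilistic ingredients are Hoeffding's inequality and the fact that a partial likelihood ratio has mean one. Two of the nine original assumptions are dropped, and the required signal strength falls from order $(\ln p/n)^{1/4}$ to order $(\ln n/n)^{1/2}$. A separate argument extends the result to the critical value of the EBIC parameter.

**Keywords** Cox model · Sequential feature selection · Selection consistency · Extended Bayesian information criterion · Partial likelihood ratio

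## 1 Introduction

Genomic survival studies often record far more features than patients, and few of these features are expected to affect the hazard. Within the model of Cox (1972), they can be sought by penalizing the partial likelihood (Tibshirani 1997; Fan and Li 2002), possibly after a marginal screening step (Zhao and Li 2012).

Sequential methods instead enlarge the model one feature at a time. Luo and Chen (2014) studied such a method for linear regression, with the EBIC of Chen and Chen (2008) deciding when to stop. For the Cox model, Luo et al. (2015) proved consistency of EBIC and Hong et al. (2019) analyzed forward regression. Lin et al. (2023) obtained consistency for greedy algorithms combined with another information criterion. Our subject is the partial profile score (PPS) procedure of Yu and Luo (2022). They proved that, with probability tending to one, it picks all relevant features first and then stops.

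Their proof applies Talagrand's inequality for VC classes to the risk-set averages. It also relies on four outside arguments. The convergence of misspecified estimators, the separation of their limits and the likelihood gain per step come from Hong et al. (2019). The control of overfitted models comes from Luo et al. (2015).

We need none of these. A single bound on the score controls both the estimators and the order of selection. The gain per step follows from a deterministic quadratic inequality. The main saving is in the overfitting bound, where the constant in front of $\ln p$ must be exact. We round the estimator to a grid with only a power of $\ln n$ points per model, and apply Markov's inequality to the partial likelihood ratio at each point. This gives the exact constant without an approximation of the observed information, a chi-square expansion or a sharp deviation bound for the score.

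The individual devices are known. Localization by concavity is in Andersen and Gill (1982) and Hjort and Pollard (1993). The quadratic gain is standard for greedy algorithms (Shalev-Shwartz et al. 2010). Markov's inequality for likelihood ratios on a grid is used by Barron and Cover (1991). The mean-one property rests on Cox (1975) and is explicit in ter Schure et al. (2020). The sign argument in Lemma 2 and the final comparison in Theorem 1 follow Yu and Luo (2022). All of these steps are proved below.

Section 2 describes the procedure, Sect. 3 states the results and Sect. 4 concludes. Appendix A contains the whole consistency proof. Appendix B treats the extension to the critical EBIC parameter.

## 2 Methodology

### 2.1 The Cox model

The survival time $T$ and censoring time $C$ are independent given the covariate vector $Z\in\mathbb R^p$, $p\ge2$. The hazard of $T$ is
$$\lambda(t\mid Z)=\lambda_0(t)\exp(\beta_0^\top Z).\tag{1}$$
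Write $s_0=\{j:\beta_{0j}\ne0\}$ and $p_0=|s_0|$. Follow-up ends at time $\tau$. Let $S_T(t)=\Pr(T\ge t\mid Z)$ and $S_C(t)=\Pr(C\ge t\mid Z)$, with conditional densities $f_T$ and $f_C$ on $[0,\tau)$. Put
$$X=\min(T,C),\quad Y(t)=I(X\ge t),\quad N(t)=I(X\le t,\,T\le C),\quad \delta=N(\tau).$$

We observe $n$ independent subjects from this model. Almost surely no two failures coincide. The processes
$$M_i(t)=N_i(t)-\int_0^tY_i(v)e^{\beta_0^\top Z_i}\lambda_0(v)\,dv$$
are martingales for the filtration generated by the covariates and the observed history.

With the convention $0/0=0$, define
$$\pi_i(\beta,t)=\frac{Y_i(t)e^{\beta^\top Z_i}}{\sum_jY_j(t)e^{\beta^\top Z_j}},\qquad \bar Z(\beta,t)=\sum_i\pi_i(\beta,t)Z_i .$$
The log partial likelihood, which is concave, and its normalized gradient are
$$\ell(\beta)=\sum_{i:\delta_i=1}\ln\pi_i(\beta,X_i),\qquad U(\beta)=\frac1n\sum_{i:\delta_i=1}\{Z_i-\bar Z(\beta,X_i)\}.\tag{2}$$

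### 2.2 The partial profile score

For $s\subset\{1,\dots,p\}$, let $\mathbb R^s$ be the space of vectors in $\mathbb R^p$ that vanish outside $s$. Let $\hat\beta_s$ maximize $\ell$ over $\mathbb R^s$. The partial profile score of a feature $k\notin s$ is
$$\psi_k(s)=U_k(\hat\beta_s).$$

### 2.3 The sequential procedure

The initial model $s_{*0}$ is empty or a given subset of $s_0$. The model $s_{*m+1}$ is obtained by adding to $s_{*m}$ a feature that maximizes $|\psi_k(s_{*m})|$, with ties broken arbitrarily. Define
$$\mathrm{EBIC}_\gamma(s)=-2\ell(\hat\beta_s)+|s|\ln n+2\gamma\ln\binom p{|s|}.\tag{3}$$
The output is the first $s_{*m}$ for which $\mathrm{EBIC}_\gamma(s_{*m+1})>\mathrm{EBIC}_\gamma(s_{*m})$. The parameter $\gamma$ is a constant or a bounded sequence.

## 3 Theoretical properties

The population versions of $\bar Z$ and $U$ are
$$\mu(\beta,t)=\frac{E\{Y(t)e^{\beta^\top Z}Z\}}{E\{Y(t)e^{\beta^\top Z}\}},\qquad u(\beta)=E[\delta\{Z-\mu(\beta,X)\}].\tag{4}$$
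The matrix $H(\beta)=-\nabla u(\beta)$ is positive semidefinite. Let $\beta_s^*\in\mathbb R^s$ solve $u_j(\beta)=0$ for $j\in s$, and put $\Phi_k(s)=u_k(\beta_s^*)$. Replacing $dN$ by its compensator gives the integral formulas by which Yu and Luo (2022) define these quantities. It also gives $u(\beta_0)=0$. The root is unique under (A5) below, so $\beta_s^*=\beta_0$ whenever $s\supseteq s_0$.

### 3.1 Assumptions

The distribution may change with $n$. The number $p_0$, the model size bound $\rho>p_0$ and all constants below do not. We keep the numbering of Yu and Luo (2022).

**(A1)** $\Pr(X\ge\tau)\ge\omega>0$ and $\int_0^\tau\lambda_0(t)\,dt<\infty$.

**(A2)** $|Z_j|\le K$, $EZ_j=0$ and $EZ_j^2=1$ for every coordinate $j$.

**(A4)** $\|\beta_s^*\|_1\le L$ whenever $|s|\le\rho$.

**(A5)** There is $\xi>0$ such that the eigenvalues of $H_{ss}(\beta)$ lie in $[\kappa_{\min},\kappa_{\max}]\subset(0,\infty)$ whenever $|s|\le\rho$, $\beta\in\mathbb R^s$ and $\|\beta-\beta_s^*\|_\infty\le\xi$.

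**(A6)** Let $S_0$ consist of $s_0$ and the features on which the conditional law of $C$ depends. For each $k\in s_0$, the quantities
$$E\{Z_kS_T(t)f_C(t)\mid Z_{S_0\setminus k}\}\quad\text{and}\quad E\{Z_kS_T(t)S_C(t)\mid Z_{S_0\setminus k}\}$$
share one sign across $t$. That is, there is $\sigma_k\in\{-1,1\}$ whose product with each is almost surely nonnegative for $0<t<\tau$.

**(A7)** For some $q\in(0,1)$ and all $s\subsetneq s_0$,
$$\max_{k\notin s_0}|\Phi_k(s)|<q\max_{k\in s_0\setminus s}|\Phi_k(s)|.$$

**(A8′)** $b_n/\epsilon_n\to\infty$, where
$$b_n=\min_{k\in s_0}\Big|\int_0^\tau E\{Z_kf_T(t)S_C(t)\}\,dt\Big|,\qquad \epsilon_n=\sqrt{\frac{\ln n}{n}}.$$

The original (A8) requires $b_n\rho^{-1}(\ln p/n)^{-1/4}\to\infty$, which implies (A8′). We do not use the original (A3), on the covariance of $Z$, or (A9), on the continuity of the sample information.

### 3.2 Main results

Set
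$$\gamma_n=1-\frac{\ln n}{2\ln p},\qquad g_n=(\gamma-\gamma_n)\ln p,\qquad m^*=p_0-|s_{*0}|.$$

**Theorem 1** *Suppose that the assumptions of Sect. 3.1 hold and that $p=O(n^\kappa)$ for a constant $\kappa>1$. Then $\Pr(s_{*m^*}=s_0)\to1$.*

**Theorem 2** *Under the same conditions, the following statements hold with probability tending to one.*

1. *$\mathrm{EBIC}_\gamma(s_{*m+1})<\mathrm{EBIC}_\gamma(s_{*m})$ for all $m<m^*$.*
2. *$\mathrm{EBIC}_\gamma(s)>\mathrm{EBIC}_\gamma(s_0)$ for all $s\supsetneq s_0$ with $|s|\le\rho$, provided that for large $n$*
$$g_n\ge\rho\ln\ln n.\tag{5}$$

*In particular, statement 2 applies to every $s_{*m}$ with $p_0<|s_{*m}|\le\rho$. Hence, under (5) and with $\rho\ge p_0+1$ (automatic for integer $\rho$), the procedure returns $s_0$ with probability tending to one.*

Yu and Luo (2022) state the condition on $\gamma$ as $\gamma>\gamma_n$. In the EBIC literature this usually means a gap bounded away from zero, and their proof evaluates the penalty only up to a factor $1+o(1)$. Such a gap implies (5), because then
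$$\tfrac12\ln n=g_n+(1-\gamma)\ln p=O(g_n).$$
So Theorems 1 and 2 contain their two theorems in that sense.

The next result covers the literal reading as well, in which the gap may vanish arbitrarily fast. It also covers the value $\gamma=\gamma_n$ used in their simulations. The proofs of Theorems 1 and 2 do not depend on it.

**Theorem 3** *Theorem 2 remains true when (5) is replaced by $\gamma\ge\gamma_n$.*

## 4 Conclusion

Selection consistency of PPS follows from a score bound with unspecified constants, a sign argument and an exact likelihood identity. The identity explains the EBIC threshold. There are at most $p^d$ ways to add $d$ irrelevant features, so the best of them raises the log partial likelihood by at most $d\ln p+O(\ln\ln n)$. A Gaussian approximation enters only when $\gamma$ is within $O(\ln\ln n/\ln p)$ of its critical value.

## Appendix A: Proofs of Theorems 1 and 2

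The partial derivatives of $\bar Z$ and $\mu$ in $\beta$ are covariances of variables bounded by $K$. Hence every entry of $\nabla U$ and $\nabla u$ is at most $K^2$ in absolute value. For all $\beta$ and $h$, this gives
$$\|U(\beta+h)-U(\beta)\|_\infty\le K^2\|h\|_1,\qquad \|u(\beta+h)-u(\beta)\|_\infty\le K^2\|h\|_1,\tag{6}$$
$$\ell(\beta+h)\ge\ell(\beta)+nh^\top U(\beta)-\tfrac12nK^2\|h\|_1^2.\tag{7}$$

**Lemma 1** *There are a constant $A$ and events $\Omega_n$ with $\Pr(\Omega_n)\to1$ on which, for all $|s|\le\rho$, the estimator $\hat\beta_s$ exists and*
$$\|\hat\beta_s-\beta_s^*\|\le A\epsilon_n,\qquad \max_{k\notin s}|\psi_k(s)-\Phi_k(s)|\le A\epsilon_n.$$

**Proof of Lemma 1** By Hoeffding's (1963) inequality, an average of $n$ independent centered variables bounded by $c$ exceeds $c\sqrt{2a}\,\epsilon_n$ in absolute value with probability at most $2n^{-a}$. Say that a bound $O(\epsilon_n)$ holds *with overwhelming probability* if, for every $a$, a suitable implied constant makes its failure probability $O(n^{-a})$. Polynomially many such bounds with uniform constants hold simultaneously.

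Fix $i$, $k$ and $\beta$ with $\|\beta\|_1\le L+1$. When $\delta_i=1$, with overwhelming probability,
$$(\bar Z_k-\mu_k)(\beta,X_i)=\frac{n^{-1}\sum_jY_j(X_i)e^{\beta^\top Z_j}\{Z_{jk}-\mu_k(\beta,X_i)\}}{n^{-1}\sum_jY_j(X_i)e^{\beta^\top Z_j}}=O(\epsilon_n).\tag{8}$$
Indeed, the terms of the numerator are bounded, and those with $j\ne i$ are independent and centered given subject $i$. The denominator is at least $e^{-K(L+1)}n^{-1}\sum_jY_j(\tau)\ge e^{-K(L+1)}\{\omega-O(\epsilon_n)\}$.

Replacing $\bar Z$ by $\mu$ in (2) leaves an average of independent bounded variables with mean $u(\beta)$. Thus $U_k(\beta)-u_k(\beta)=O(\epsilon_n)$ with overwhelming probability.

Let $\mathcal B$ be the set of $\beta$ with $\|\beta\|_1\le L+1$ and at most $\rho$ nonzero coordinates. It contains polynomially many points of $n^{-1}\mathbb Z^p$. Rounding toward zero moves any point of $\mathcal B$ to one of these, at $\ell_1$ distance at most $\rho/n$. By (6), there is therefore a constant $A_0$ such that, with probability tending to one,
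$$\sup_{\beta\in\mathcal B}\|U(\beta)-u(\beta)\|_\infty\le A_0\epsilon_n.\tag{9}$$
Let $\Omega_n$ be this event.

Put $r=2\sqrt\rho A_0\epsilon_n/\kappa_{\min}$. For large $n$ and $h\in\mathbb R^s$ with $\|h\|=r$, (A4), (A5) and (9) give
$$h^\top U(\beta_s^*+h)\le-\kappa_{\min}r^2+\sqrt\rho A_0\epsilon_nr<0.$$
By concavity, $\ell$ decreases strictly beyond distance $r$ on every ray from $\beta_s^*$ in $\mathbb R^s$. So its maximum over $\mathbb R^s$ is attained, and every maximizer is within $r$ of $\beta_s^*$. Finally, (6) and (9) give $|\psi_k(s)-\Phi_k(s)|\le K^2\sqrt\rho\,r+A_0\epsilon_n$. □

Standardizing the covariates by their sample moments makes no difference to what follows. It leaves (3) unchanged. By (A2) and Hoeffding's inequality, it multiplies the bounded scores $\psi_k(s)$ by factors that are uniformly $1+O(\epsilon_n)$ with overwhelming probability.

**Lemma 2** *If $s\subsetneq s_0$ and $k\in s_0\setminus s$, then $|\Phi_k(s)|\ge b_n$.*

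**Proof of Lemma 2** By symmetry, take $\sigma_k=1$. We have
$$\Phi_k(s)=E(\delta Z_k)-E\{\delta\mu_k(\beta_s^*,X)\}.$$
The weight $\exp(\beta_s^{*\top}Z)$ is a positive function of $Z_{S_0\setminus k}$, and $E\{Y(t)\mid Z\}=S_T(t)S_C(t)$. So (A6) gives $\mu_k(\beta_s^*,t)\ge0$ for $0<t<\tau$, and hence $\Phi_k(s)\le E(\delta Z_k)$.

A subject with $\delta=0$ is either censored before $\tau$ or still at risk at $\tau$. Since $EZ_k=0$,
$$-E(\delta Z_k)=E\{(1-\delta)Z_k\}=\int_0^\tau E\{Z_kS_T(t)f_C(t)\}\,dt+E\{Z_kS_T(\tau)S_C(\tau)\}\ge0.$$
Here we used (A6), letting $t\uparrow\tau$ for the last term. Therefore
$$|\Phi_k(s)|\ge|E(\delta Z_k)|=\Big|\int_0^\tau E\{Z_kf_T(t)S_C(t)\}\,dt\Big|\ge b_n.\qquad\square$$

**Lemma 3** *For every nonrandom $\beta$ and $x$, $\Pr\{\ell(\beta)-\ell(\beta_0)\ge x\}\le e^{-x}$.*

**Proof of Lemma 3** Let $\chi_i(t)=\pi_i(\beta,t)/\pi_i(\beta_0,t)-1$ if $Y_i(t)=1$, and $\chi_i(t)=0$ otherwise. Let $Q(t)$ be the product of $1+\chi_i(X_i)$ over the failures observed up to time $t$. Then
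$$e^{\ell(\beta)-\ell(\beta_0)}=Q(\tau)=1+\sum_i\int_0^\tau Q(t-)\chi_i(t)\,dN_i(t).$$
Both sets of weights $\pi_i$ sum to one on a nonempty risk set, so $\sum_i\chi_i(t)Y_i(t)e^{\beta_0^\top Z_i}=0$. We may thus replace $dN_i$ by $dM_i$ in the sum. The integrands are predictable and, for fixed $n$, bounded. Hence $EQ(\tau)=1$, and Markov's inequality applies. □

**Proof of Theorem 1** On $\Omega_n$, for large $n$ and every $s\subsetneq s_0$, Lemmas 1 and 2 with (A7) and (A8′) give
$$\max_{k\in s_0\setminus s}|\psi_k(s)|-\max_{k\notin s_0}|\psi_k(s)|\ge(1-q)b_n-2A\epsilon_n>0.$$
So each step adds a member of $s_0$ until none is left. □

**Proof of Theorem 2** Since $(p/j)^j\le\binom pj\le p^j$, for $|s|\le\rho$ we have
$$\mathrm{EBIC}_\gamma(s)=-2\ell(\hat\beta_s)+2|s|(\ln p+g_n)+O(1),\tag{10}$$
with a nonrandom remainder that is uniform in $s$.

*Statement 1.* Work on $\Omega_n$ with $n$ large. Let $s=s_{*m}$ with $m<m^*$, and let $k$ be the feature added. Then $s\subsetneq s_0$ and $k\in s_0$, so $|\psi_k(s)|\ge b_n/2$ by Lemmas 1 and 2. Apply (7) at $\hat\beta_s$, moving only coordinate $k$, by $\psi_k(s)/K^2$. This gives
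$$2\{\ell(\hat\beta_{s\cup\{k\}})-\ell(\hat\beta_s)\}\ge\frac{n\psi_k(s)^2}{K^2}\ge\frac{nb_n^2}{4K^2}.$$
The penalty increases by $O(\ln n)$, while $nb_n^2/\ln n\to\infty$.

*Statement 2.* For $s\supsetneq s_0$ with $|s|=p_0+d\le\rho$, define the nonrandom grid
$$G_s=\{\beta_0+z/\sqrt n:\ z\in\mathbb Z^p\cap\mathbb R^s,\ \|z\|_\infty\le A\sqrt{\ln n}\}.$$
It has $O((\ln n)^{\rho/2})$ points, and there are at most $p^d$ models for each $d$. By Lemma 3 and a union bound, outside an event of probability $O((\ln n)^{-\rho/4})$,
$$\ell(\beta)-\ell(\beta_0)\le d\ln p+\tfrac34\rho\ln\ln n\quad\text{for all such }s\text{ and all }\beta\in G_s.\tag{11}$$

On $\Omega_n$, rounding $\sqrt n(\hat\beta_s-\beta_0)$ toward zero yields a point $\beta\in G_s$ with $\|\beta-\hat\beta_s\|_1\le\rho/\sqrt n$. Since $U_j(\hat\beta_s)=0$ for $j\in s$, (7) gives $\ell(\hat\beta_s)\le\ell(\beta)+K^2\rho^2/2$. Also $\ell(\hat\beta_{s_0})\ge\ell(\beta_0)$. Combining these inequalities with (10) and (11),
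$$\mathrm{EBIC}_\gamma(s)-\mathrm{EBIC}_\gamma(s_0)\ge2dg_n-\tfrac32\rho\ln\ln n-O(1).$$
By (5), the right side tends to infinity. The final assertions follow from Theorem 1, because the models $s_{*m}$ are nested. □

## Appendix B: The critical value of $\gamma$

This appendix serves only Theorem 3. At the critical value, a union bound fails for $d\ge2$ added features even with exact chi-square tails. We first solve the Gaussian version of the problem.

**Lemma 4** *Fix an integer $d\ge1$ and a constant $M$. Let $x_1,\dots,x_p$ be vectors in a Euclidean space, any $d$ of which have a Gram matrix with eigenvalues in $[\kappa_{\min},\kappa_{\max}]$. Let $W$ be standard normal, and let $\theta_s$ be its projection on the span of $\{x_j:j\in s\}$. Then, uniformly in the vectors,*
$$\Pr\Big(\max_{|s|=d}\|\theta_s\|^2\ge2d\ln p-M\Big)\to0\quad\text{as }p\to\infty.$$

**Proof of Lemma 4** In this proof, $t=\sqrt{2\ln p}$ and $y=\ln t$, and $p$ is large. Let
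$$E_s=\{dt^2-M\le\|\theta_s\|^2\le(d+1)t^2\}.$$
The tail bound $\Pr(\chi_d^2\ge x)=O(x^{d/2-1}e^{-x/2})$ gives $\Pr(E_s)=O(t^{d-2}p^{-d})$. It also shows that some $\|\theta_s\|^2$ exceeds $(d+1)t^2$ with probability $o(1)$. So it suffices to prove $\Pr(\bigcup_sE_s)\to0$. This is immediate for $d=1$, so let $d\ge2$.

Write $\theta_s=\sum_{j\in s}\alpha_jx_j$ and $w_j=\alpha_j\langle\theta_s,x_j\rangle$, so that $\sum_jw_j=\|\theta_s\|^2$. On $E_s$ we have $\|\alpha\|_1\le Bt$ and $|\langle\theta_s,x_j\rangle|\le Bt$ for a constant $B$. We show that the $w_j$ must be nearly equal, and that this leaves few directions for $\theta_s$. Step 1 is an energy increment argument with the update of Frank and Wolfe (1956). Step 3 is a quantitative form of uniqueness in symmetric matrix scaling (Marshall and Olkin 1968).

*Step 1: removing common components.* For an index set $J$, let $c_j$ be the point nearest to $x_j$ in the convex hull of $0$ and $\{\pm B^2x_k:k\in J\}$. Put $r_j=x_j-c_j$, so that $\|r_j\|^2\le\kappa_{\max}$. Call an ordered pair $(j,k)$ of distinct indices *bad* if
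$$B^2|\langle r_j,x_k\rangle|>\langle r_j,c_j\rangle+1/t.$$
For a bad pair, one of the points $z=\pm B^2x_k$ satisfies $\langle r_j,z-c_j\rangle>1/t$ and $\|z-c_j\|\le D:=2B^2\sqrt{\kappa_{\max}}$. Moving $c_j$ a fraction $1/(tD^2)$ of the way to $z$ lowers $\|r_j\|^2$ by at least $(tD)^{-2}$.

Start with $J=\emptyset$. If more than $p^2t^{-d}$ pairs are bad, some $k$ is the second index of more than $pt^{-d}$ of them. Adding this $k$ to $J$ lowers $p^{-1}\sum_j\|r_j\|^2$ by at least $t^{-d-2}D^{-2}$. We therefore reach a nonrandom $J$ with $|J|=O(t^{d+2})$ and at most $p^2t^{-d}$ bad pairs.

At most $p^dt^{-d}$ sets $s$ contain a bad pair. Their events $E_s$ have total probability $O(t^{-2})$, so we discard them.

*Step 2: the $w_j$ are nearly equal.* With probability tending to one, all of the following hold:

- $|\langle W,r_j\rangle|\le t\|r_j\|$ for every $j$;
- $|\langle W,c_j\rangle|\le y$ for every $j$;
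- $|\langle W-\theta_s,r_j\rangle|\le y$ whenever $E_s$ occurs and $j\in s$.

The respective failure probabilities are $O(1/t)$, $O(|J|e^{-cy^2})$ and $O(t^{d-2}e^{-cy^2})$, for some $c>0$. For the second bound, only the vertices of the convex hull need to be checked. For the third, we use the independence of $W-\theta_s$ and $\theta_s$.

Suppose that these bounds hold and that $E_s$ occurs for a retained $s$. For $j\in s$ we have $\langle\theta_s,x_j\rangle=\langle W,x_j\rangle$, and so
$$\max\{|\langle\theta_s,x_j\rangle|,\ |\langle\theta_s,r_j\rangle|\}\le t\|r_j\|+y.\tag{12}$$
If $w_j\ge t^2$, then $|\alpha_j|$ and $|\langle\theta_s,x_j\rangle|$ are both at least $t/B$. Hence $\sum_k|\alpha_k/\alpha_j|\le B^2$, and (12) gives $\|r_j\|\ge1/(2B)$. As $s$ contains no bad pair,
$$\frac{\langle\theta_s,r_j\rangle}{\alpha_j}\ge\langle x_j,r_j\rangle-B^2\max_{k\in s\setminus j}|\langle x_k,r_j\rangle|\ge\|r_j\|^2-\frac1t.$$
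Now (12) yields first $|\alpha_j|\|r_j\|\le t+O(y)$ and then $w_j\le t^2+O(ty)$. The latter bound is trivial if $w_j<t^2$. Since $\sum_jw_j\ge dt^2-M$, there is a constant $B'$ such that
$$|w_j-t^2|\le B'ty\quad\text{for all }j\in s.\tag{13}$$

*Step 3: counting directions.* On $E_s$, condition (13) gives $|\alpha_j|\ge t/(2B)$ and $\langle\theta_s,x_j\rangle=t^2/\alpha_j+O(y)$. Take two values $\theta,\theta'$ of $\theta_s$ that satisfy $E_s$ and (13), with coefficient vectors $\alpha,\alpha'$ of the same sign pattern. Then
$$\|\theta-\theta'\|^2=\sum_{j\in s}(\alpha_j-\alpha_j')\langle\theta-\theta',x_j\rangle=-t^2\sum_{j\in s}\frac{(\alpha_j-\alpha_j')^2}{\alpha_j\alpha_j'}+O(y\|\theta-\theta'\|).$$
The first term on the right is nonpositive, so $\|\theta-\theta'\|=O(y)$. Thus the direction of $\theta_s$ lies in one of at most $2^d$ nonrandom spherical caps of radius $O(y/t)$.

This direction is uniform and independent of $\|\theta_s\|$. Hence $E_s$ and (13) occur together with probability $O((y/t)^{d-1}t^{d-2}p^{-d})$. The sum over $s$ is $O(y^{d-1}/t)\to0$. □

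To pass to the Cox model we use two general results.

**(F1)** (Burkholder–Davis–Gundy; see Protter 2005, Chap. IV.) If $R$ is a càdlàg martingale starting at zero, with quadratic variation $[R]$, then $E|R(\tau)|^{2a}\le C_aE\{[R](\tau)^a\}$ for $a\ge1$.

**(F2)** (Chernozhukov et al. 2017, Proposition 3.2.) Fix $d$. Consider $n\ge4$ i.i.d. centered vectors in $\mathbb R^{p'}$, $p'\ge3$, with coordinates bounded by a constant. Suppose that the $d\times d$ principal submatrices of their covariance $\Gamma$ have eigenvalues bounded below by a positive constant. Then the law of $n^{-1/2}$ times their sum differs from $N(0,\Gamma)$ by $O(\{\ln^7(p'n)/n\}^{1/6})$, uniformly over finite intersections of Borel convex sets that each depend on at most $d$ coordinates.

**Proof of Theorem 3** By Theorem 2, we need only consider those $n$ for which $0\le g_n<\rho\ln\ln n$. Along these, the identity $\frac12\ln n=g_n+(1-\gamma)\ln p$ forces $p\to\infty$. Fix $1\le d\le\rho-p_0$ and a constant $M$. By (10), it suffices to show that, with probability tending to one,
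$$2\{\ell(\hat\beta_s)-\ell(\hat\beta_{s_0})\}<2d\ln p-M\quad\text{for all }s\supset s_0\text{ with }|s|=p_0+d.\tag{14}$$

Put $\Sigma=H(\beta_0)$ and
$$\zeta=n^{-1/2}\sum_i\int_0^\tau\{Z_i-\mu(\beta_0,t)\}\,dM_i(t).$$
The integrals are i.i.d. and centered, with covariance $\Sigma$. Their coordinates are bounded, since $\omega\le\Pr(T\ge\tau)$ implies $\int_0^\tau\lambda_0\le e^{KL}\ln(1/\omega)$. The difference
$$\zeta_k-\sqrt nU_k(\beta_0)=n^{-1/2}\sum_i\int_0^\tau(\bar Z_k-\mu_k)(\beta_0,t)\,dM_i(t)$$
has quadratic variation $n^{-1}\sum_{i:\delta_i=1}(\bar Z_k-\mu_k)^2(\beta_0,X_i)$. This is at most $4K^2$, and by (8) it is $O(\epsilon_n^2)$ with overwhelming probability. By (F1), the difference has $2a$-th moment $O(\epsilon_n^{2a})$. Taking $a>2\kappa$, Markov's inequality gives $\|\zeta-\sqrt nU(\beta_0)\|_\infty\le n^{-1/4}$ with probability tending to one.

The argument for (8) also applies to products of two covariates. It shows that the entries of $-\nabla U(\beta_0)-\Sigma$ are uniformly $O_P(\epsilon_n)$. The third derivatives of $\ell/n$ are bounded by $8K^3$. Hence, uniformly over the models in (14) and $h\in\mathbb R^s$ with $\|h\|=O(\sqrt{\ln n})$,
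$$\ell(\beta_0+h/\sqrt n)-\ell(\beta_0)=h^\top\zeta-\tfrac12h^\top\Sigma h+o_P(1).$$
With probability tending to one, the maximizers over $\mathbb R^s$ and $\mathbb R^{s_0}$ of the left side and of the quadratic lie in this range. For the left side this is Lemma 1. For the quadratic it follows from (A5) and Hoeffding's inequality for $\zeta$. Writing $v=s\setminus s_0$, we obtain, uniformly in $s$,
$$2\{\ell(\hat\beta_s)-\ell(\hat\beta_{s_0})\}=\zeta_s^\top\Sigma_{ss}^{-1}\zeta_s-\zeta_{s_0}^\top\Sigma_{s_0s_0}^{-1}\zeta_{s_0}+o_P(1)=\tilde\zeta_v^\top\Gamma_{vv}^{-1}\tilde\zeta_v+o_P(1).$$
Here $\tilde\zeta_k=\zeta_k-\Sigma_{ks_0}\Sigma_{s_0s_0}^{-1}\zeta_{s_0}$ for $k\notin s_0$, and $\Gamma$ is the covariance of $\tilde\zeta$.

The inverse of $\Gamma_{vv}$ is a principal submatrix of the inverse of $\Sigma_{ss}$. So the eigenvalues of $\Gamma_{vv}$ lie in $[\kappa_{\min},\kappa_{\max}]$. The vector $\tilde\zeta$ is again a normalized i.i.d. sum with bounded summands. By (F2), the probability of the event
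$$\max_{|v|=d}\tilde\zeta_v^\top\Gamma_{vv}^{-1}\tilde\zeta_v<2d\ln p-M-1$$
changes by $o(1)$ when $\tilde\zeta$ is replaced by a $N(0,\Gamma)$ vector. Represent that vector as $(\langle x_k,W\rangle)_{k\notin s_0}$, where the $x_k$ have Gram matrix $\Gamma$. The quadratic forms become $\|\theta_v\|^2$. Lemma 4, applied to these $p-p_0$ vectors, shows that the probability tends to one. This proves (14). □
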